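\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\En}{\mathcal E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dS}{\delta_{\rm StraP}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\bf On Classification Without Screening:\\ Exact Limiting Risk for Hidden Blocks of Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary classification when all features have the same marginal distribution and the classes differ only within iid blocks of fixed size, hidden among independent noise variables. Suppose that blocks and noise each make up a positive fraction of the features. For a fixed number $n$ of observations per class, we find the exact limit of the minimax risk as the dimension grows, under an integrability condition whose exponents cannot be lowered. The limit depends only on the bivariate marginals. It is $1/2$ if these agree, and $\exp\{-\Theta(\Lambda^n)\}$ otherwise, for an explicit $\Lambda>1$. We construct a model-free classifier that attains the same base $\Lambda$ without locating the blocks, in time linear in the dimension for fixed $n$. For sparse hidden pairs with square-integrable densities, whose number is at least a power of the dimension, we find the sharp sample size for perfect classification and show that this classifier attains it.
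\end{abstract}

\section{Introduction}

In high-dimensional classification, two populations may have the same one-dimensional marginals and differ only in the dependence within small groups of features. These groups are rarely known in advance. It is therefore natural to ask how well one can classify when the sample is too small to find them.

A long line of work studies {\it perfect classification}, that is, vanishing misclassification probability, when the dimension $d$ grows and the sample size $n$ stays fixed. Hall et al.\ (2005) and Chan and Hall (2009) treated distance-based classifiers under conditions on means and variances. Roy et al.\ (2022) used energy distances to handle general differences between marginals, and between joint distributions of {\it known} blocks. For unknown groups, Roy et al.\ (2024) proposed the screening methods PairS and MixS. These compute the energy distances of all pairs of features, extract a matching, and pass the selected features to a classifier. Their consistency theory concerns marginal signals and requires $\log d=O(n^\beta)$ with $\beta<1$.

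Any method that starts by finding the pairs needs $n$ to be at least of order $\log d$ (see Lemma~\ref{screen}). Two examples show what is at stake below this sample size.

\begin{example}\label{ex1}
There are $d/4$ independent pairs of $N(0,1)$ features. Each pair is bivariate normal, with correlation $0.9$ in the first class and $-0.9$ in the second. The other $d/2$ features are independent $N(0,1)$ noise variables.
\end{example}

\begin{example}\label{ex2}
There are $d/6$ independent triples of $N(0,1)$ features. Relative to the standard normal law on $\mathbb R^3$, each triple has density $1+\mathrm{sign}(x_1x_2x_3)$ in the first class and $1-\mathrm{sign}(x_1x_2x_3)$ in the second. The other $d/2$ features are independent $N(0,1)$ noise variables.
\end{example}

Both problems are easy if the positions of the groups are known. In Example~\ref{ex2}, a single triple determines the class. With unknown positions and fixed $n$, they behave very differently as $d\to\infty$. In Example~\ref{ex2}, the optimal risk tends to $1/2$. In Example~\ref{ex1}, it tends to a positive number of the form $\exp\{-\Theta(\Lambda^n)\}$ with $\Lambda\approx27.7$. Thus the error is {\it doubly} exponentially small in $n$, although no screening method can find a positive fraction of the pairs.

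The closest earlier results concern the broken sample problem, where one tests whether two shuffled lists are independent or are paired according to a known bivariate law. Bai and Hsing (2005) and Jiao et al.\ (2025) showed that consistent testing is governed by the $\chi^2$-information and the maximal correlation of that law. Jiao et al.\ also studied the limiting power, and built tests from the Gaussian fluctuations of histograms. We use this histogram idea, and our limit theorem for blocks of size two is a close relative of their results. Gong et al.\ (2026) considered an unknown linear dependence between the lists. For independent features with marginal signals, it is known that classification can succeed when feature selection fails (Donoho and Jin, 2008; Ingster et al., 2009; Helmbold and Long, 2012).

This article makes three contributions. (a) For iid hidden blocks of any fixed size, with a common marginal, positive fractions of signal and noise, and suitably integrable densities, we determine the limiting minimax risk for every $n$. All information beyond the bivariate marginals disappears in the limit. (b) We construct a classifier that uses no knowledge of the distributions and attains the optimal base $\Lambda$ of the doubly exponential rate. We also prove its consistency for heterogeneous, weakly dependent features. (c) For $s$ iid hidden pairs with square-integrable densities and $d^\epsilon\le s=o(d)$, we find the sharp sample size for perfect classification, and the same classifier attains it. When $s=d^{1-o(1)}$, this sample size is of order $\log(d/s)$, a vanishing fraction of what screening needs.

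Section~\ref{limit} gives the limiting risk. Section~\ref{class} introduces the classifier and its guarantees, and Section~\ref{sparse} treats sparse pairs. All proofs are in Appendix~\ref{proofs}.

\section{Limiting Risk for Hidden Blocks}\label{limit}

Let $\bX_1,\ldots,\bX_n\sim\bF$ and $\bY_1,\ldots,\bY_n\sim\bG$ be independent observations in $\mathbb R^d$. An independent test observation $\bZ$ comes from $\bF$ (class 1) or $\bG$ (class 2) with equal probabilities. We write $\Delta(\delta)$ for the misclassification probability of a classifier $\delta$.

The {\it hidden block model} is specified by a distribution $\mu$ on $\mathbb R$, an integer $b\ge2$, and two densities $f,g$ with respect to $\mu^b$, all of whose one-dimensional marginal distributions equal $\mu$. These objects do not depend on $n$ or $d$. There are $s$ disjoint ordered blocks of $b$ features, each with density $f$ under $\bF$ and $g$ under $\bG$. The remaining $t=d-sb$ features are noise variables with law $\mu$. The blocks and the noise variables are mutually independent, and the positions of the blocks are unknown. Define
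\[
\Delta^*_{n,d}=\inf_\delta\ \max_{\text{positions}}\Delta(\delta),
\]
where $\delta$ is allowed to know $\mu,f,g$ and $s$.

For $A\subseteq\{1,\ldots,b\}$, let $f_A$ and $g_A$ be the marginal densities of the coordinates in $A$. We write $f_{aa'}$ and $g_{aa'}$ for the densities of the ordered pair $(a,a')$. Norms $\|\cdot\|_\lambda$ are taken with respect to the relevant product measure. Consider the following assumption.

\begin{enumerate}
\item[A1.]
\begin{enumerate}
\item[1.] $s/d\to\alpha$ as $d\to\infty$, where $0<\alpha b<1$.
\item[2.] For every $A$ with $|A|=r\ge2$, both $f_A$ and $g_A$ belong to $L^{r/(r-1)}(\mu^r)$.
\end{enumerate}
\end{enumerate}

Assumption A1.2 holds for bounded densities. It also holds for every nonsingular Gaussian block with $N(0,1)$ marginals. Indeed, $f_A\in L^\lambda$ exactly when the largest eigenvalue of its correlation matrix is below $\lambda/(\lambda-1)$, and this eigenvalue is smaller than the trace $r$.

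Associate with feature $i$ the column $V_i=(X_{1i},\ldots,X_{ni},Y_{1i},\ldots,Y_{ni},Z_i)$. Its law is $\nu=\mu^{2n+1}$. When $\bZ$ belongs to class $k$, the columns of a block have density $u_k$ with respect to $\nu^b$, where
\[
u_1=f^{\otimes n}\otimes g^{\otimes n}\otimes f,\qquad u_2=f^{\otimes n}\otimes g^{\otimes n}\otimes g.
\]
Let $\mathcal H$ be the space of mean-zero functions in $L^2(\nu)$, and let $K_k$ be the integral operator on $\mathcal H$ with kernel
\begin{equation}\label{K}
K_k(v,v')=\alpha\sum_{a\ne a'}\{u_{k,aa'}(v,v')-1\}.
\end{equation}
This kernel involves only the bivariate marginals of $f$ and $g$. Let $\Gamma_k$ be the law of the centered Gaussian process indexed by $\mathcal H$ with covariance $\langle\varphi,(I+K_k)\varphi'\rangle$. We denote total variation distance by $\TV$.

\begin{theorem}\label{thmlimit}
In the hidden block model, if assumption {\rm A1} holds, then for every fixed $n$,
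\[
\lim_{d\to\infty}\Delta^*_{n,d}=\Delta^*_n:=\tfrac12\{1-\TV(\Gamma_1,\Gamma_2)\}.
\]
\end{theorem}

\subsection{Effect of the Training Sample Size}

When some bivariate marginals of $f$ and $g$ differ, define
\[
\Lambda=\max\big\{\|f_{aa'}\|_2^2\,\|g_{aa'}\|_2^2:\ a\ne a',\ f_{aa'}\ne g_{aa'}\big\}.
\]
A nonconstant density has $L^2$ norm greater than one, so $\Lambda>1$.

\begin{theorem}\label{thmrate}
Suppose that assumption {\rm A1} holds in the hidden block model.
\begin{enumerate}
\item[(a)] If some bivariate marginals of $f$ and $g$ differ, then there are constants $c,C>0$ such that
\[
\exp(-C\Lambda^n)\le\Delta_n^*\le\exp(-c\Lambda^n)\quad\text{for all }n.
\]
\item[(b)] If all bivariate marginals agree, then $\Delta_n^*=1/2$ for all $n$. If also $f,g\in L^2(\mu^b)$, then there is a constant $C$ such that, for all $n$ and all large $d$,
\[
\Delta^*_{n,d}\ge\tfrac12-C(\|f\|_2\|g\|_2)^n d^{-1/2}.
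\]
\end{enumerate}
\end{theorem}

Hence, in this model, perfect classification with fixed $n$ is impossible once the blocks are unknown. Pairs still permit a very small error, while differences of higher order alone are useless. A bivariate normal density with correlation $\rho$ has squared norm $1/(1-\rho^2)$, so $\Lambda=0.19^{-2}$ in Example~\ref{ex1}. Example~\ref{ex2} falls under part (b).

\begin{remark}
For no $r\ge2$ can the exponent $r/(r-1)$ in A1.2 be lowered. Take $b=r$, $\mu$ uniform on $[0,1]$, $g=1$ and
\[
f(x)=(1-\beta)\{x_1+\cdots+x_r\}^{-\beta},\qquad 1-1/r<\beta<1,
\]
where braces denote the fractional part. All proper marginal densities are constant. Also, $f\in L^\lambda$ for $\lambda<1/\beta$, and $1/\beta$ can be arbitrarily close to $r/(r-1)$. Assign $\bZ$ to class 1 if some $r$ of its coordinates have a sum with fractional part below $d^{-r}/\log d$. Under $\bG$, this happens with probability at most $1/\log d$. Under $\bF$, the probability tends to one, since $s(d^{-r}/\log d)^{1-\beta}\to\infty$. So the limiting risk is zero, even without training data.
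\end{remark}

\section{Classification Using Stratified Pairs}\label{class}

We now construct a classifier for arbitrary $\bF$ and $\bG$. It sorts all pairs of features into strata by their contingency tables and follows the stratum with the strongest evidence. Almost every pair in that stratum may be noise. What matters is that signal pairs are over-represented in it.

Let $n\ge7$ and $m=\min\{n-6,\lceil\log^2d\rceil\}$. The first $m$ observations of each class form the {\it stratifying sample}. Denote six further observations of each class by $\bX'_1,\ldots,\bX'_6$ and $\bY'_1,\ldots,\bY'_6$.

Fix nested partitions $\mathcal I_m$ of $\mathbb R$ into $q_m=O(m^{1/6})$ intervals. We require that the largest length of an interval meeting any given bounded set tends to zero. Slowly refining dyadic partitions will do. For an ordered pair $(i,j)$ with $i\ne j$, the stratifying sample gives two $q_m\times q_m$ contingency tables, one for each class. A {\it stratum} $\tau$ consists of all ordered pairs with a given value of these two tables. The number of possible strata is at most
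\begin{equation}\label{M}
M=(m+1)^{2q_m^2},\qquad\text{and}\qquad \log M=o(\sqrt m)\ \text{ as }m\to\infty.
\end{equation}
For a nonempty stratum, let $N_\tau$ be its size and $D_\tau$ the operator norm of its $d\times d$ adjacency matrix. Note that $D_\tau\le\sqrt{N_\tau}$.

Put $\kappa(x,y)=e^{-(x-y)^2/2}$ and $\kappa_{ij}(\mathbf u,\mathbf v)=\kappa(u_i,v_i)\kappa(u_j,v_j)$. The energy distance of the pair $(i,j)$, as defined by Roy et al.\ (2024) with $\gamma(x)=1-e^{-x}$, is
\[
\En_{ij}=E\kappa_{ij}(\bX_1,\bX_2)+E\kappa_{ij}(\bY_1,\bY_2)-2E\kappa_{ij}(\bX_1,\bY_1).
\]
It is nonnegative, and vanishes exactly when the pair has the same law in both classes. Define
\[
x_i=\kappa(X'_{1i},X'_{3i})-\kappa(X'_{1i},X'_{4i})-\kappa(X'_{2i},X'_{3i})+\kappa(X'_{2i},X'_{4i}),
\]
and define $y_i$ in the same way from $\bY'_1,\ldots,\bY'_4$. The vote of the pair $(i,j)$ is
\begin{equation}\label{vote}
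w_{ij}=(x_ix_j+y_iy_j)\Big\{\kappa_{ij}(\bZ,\bX'_5)-\kappa_{ij}(\bZ,\bY'_5)-\tfrac12\kappa_{ij}(\bX'_5,\bX'_6)+\tfrac12\kappa_{ij}(\bY'_5,\bY'_6)\Big\}.
\end{equation}
The second factor is a version of the energy discriminant of Roy et al.\ (2022, 2024). The first is an unbiased estimate of a multiple of the Hilbert--Schmidt dependence criterion of Gretton et al.\ (2005), summed over the classes. Its role is to turn sums of votes into quadratic forms in mean-zero vectors.

For each nonempty stratum, set
\[
T_\tau=\sum_{(i,j)\in\tau}w_{ij}\qquad\text{and}\qquad\varrho_\tau(z)=\min\Big\{\frac{z^2}{N_\tau},\frac{|z|}{D_\tau}\Big\}.
\]
Let $\widehat\tau$ maximize $\varrho_\tau(T_\tau)$, with ties broken by a fixed ordering of the tables. The {\it stratified pairs} (StraP) classifier is
\[
\dS(\bZ)=\begin{cases}1,&\text{if }T_{\widehat\tau}>0,\\2,&\text{otherwise.}\end{cases}
\]

\begin{remark}
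For fixed $n$, StraP takes $O(d)$ operations. Call the list of intervals containing the $2m$ stratifying values of a feature its {\it pattern}. There are at most $q_m^{2m}$ patterns, and the stratum of a pair is determined by its two patterns. Each vote is a linear combination of eight products $\xi_i\xi_j$. So $T_\tau$ and $N_\tau$ can be computed from the number $d_p$ of features with each pattern $p$, together with the sums of $\xi_i$ and $\xi_i^2$ over those features. Finally, $D_\tau$ is the norm of the matrix indexed by observed patterns whose entry is $\sqrt{d_pd_{p'}}-\mathbb I[p=p']$ when $(p,p')$ gives the tables of $\tau$, and zero otherwise.
\end{remark}

\subsection{Optimality and Consistency}

The analysis requires only weak dependence among the features.
\begin{enumerate}
\item[A2.] For a constant $B$ not depending on $d$, one of the following holds.
\begin{enumerate}
\item[1.] The features can be partitioned into groups of size at most $B$ that are mutually independent under both $\bF$ and $\bG$.
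\item[2.] Both $\bF$ and $\bG$ satisfy a logarithmic Sobolev inequality with constant $B$.
\end{enumerate}
\end{enumerate}
The hidden block model satisfies A2.1. Assumption A2.2 covers Gaussian populations whose covariance matrices have bounded eigenvalues, such as stationary autoregressive features in an unknown order.

\begin{lemma}\label{risk}
For arbitrary $\bF$ and $\bG$, the vote $w_{ij}$ has mean $\theta_{ij}\ge0$ when $\bZ\sim\bF$, and mean $-\theta_{ij}$ when $\bZ\sim\bG$. If features $i$ and $j$ each have the same marginal law in both classes, then $\theta_{ij}\ge\En_{ij}^2$. Let $\sigma_\tau=\sum_{(i,j)\in\tau}\theta_{ij}$. Under {\rm A2}, the misclassification probability of StraP, given the stratifying sample, is at most
\[
16M\exp\Big\{-c\max_\tau\varrho_\tau(\sigma_\tau)\Big\},
\]
where $c>0$ depends only on $B$.
\end{lemma}

Our next result shows that not knowing $\mu,f,g,b$ and $s$ costs nothing in the base of the doubly exponential rate.

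\begin{theorem}\label{thmopt}
In the hidden block model, suppose that {\rm A1} holds and that some bivariate marginals of $f$ and $g$ differ. Let $\overline\Delta_n=\limsup_{d\to\infty}\Delta(\dS)$. Then
\[
\overline\Delta_n=\exp\big(-\Lambda^{n+o(n)}\big)\quad\text{as }n\to\infty.
\]
\end{theorem}

Consistency holds well beyond this model. In the next theorem, the marginals may vary across features, and the signal pairs may overlap and have different laws.

\begin{theorem}\label{thmfree}
Fix $\eta,\epsilon>0$. Suppose that {\rm A2} holds, that each feature has the same marginal law in both classes, and that these laws form a tight family over all features and all $d$. Suppose that at least $s\ge d^\epsilon$ unordered pairs satisfy $\En_{ij}\ge\eta$. There is a constant $C_\eta$, depending only on $\eta$, such that
\[
\Delta(\dS)\to0\quad\text{whenever }n,d\to\infty\text{ with }n\ge C_\eta\log(d/s).
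\]
\end{theorem}

In particular, if $s$ is proportional to $d$, then $n$ may diverge arbitrarily slowly. No upper bound on the dimension is needed.

\section{Sparse Paired Features}\label{sparse}

We return to the hidden block model, now with $b=2$ and $s=o(d)$. Assume that $f\ne g$ and $f,g\in L^2(\mu^2)$. Define
\[
\psi(\lambda)=\log\int f^\lambda\,d\mu^2+\log\int g^\lambda\,d\mu^2,\qquad
n^*=\max_{1<\lambda\le2}\frac{2(\lambda-1)\log d-\lambda\log s}{\psi(\lambda)}.
\]

\begin{theorem}\label{thmsparse}
In this model, suppose that $d\to\infty$ and $d^\epsilon\le s=o(d)$ for some $\epsilon>0$. Fix $0<\zeta<1$.
\begin{enumerate}
\item[(a)] If $n\le(1-\zeta)n^*$, then $\Delta^*_{n,d}\to1/2$.
\item[(b)] If $n\ge(1+\zeta)n^*$, then $\Delta(\dS)\to0$.
\end{enumerate}
\end{theorem}

The numerator in $n^*$ equals $\lambda\log(d/s)-(2-\lambda)\log d$. If $s=d^{1-o(1)}$, it is positive only for $\lambda=2-o(1)$. Since $\psi$ is continuous and $\psi(2)=\log\Lambda$, we then have
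\begin{equation}\label{nstar}
n^*\sim\frac{2\log(d/s)}{\log\Lambda}.
\end{equation}

\subsection{Comparison with Screening}

\begin{lemma}\label{screen}
In the model of this section, with any $s,t\ge1$, place the pairs uniformly at random. If a method uses the training data to list at most $\ell$ unordered pairs, then the expected fraction of the signal pairs that appear in its list is at most $\sqrt{2\ell\Lambda^n}/t$.
\end{lemma}

Suppose that $t$ is proportional to $d$. A method that outputs a matching then needs $n\ge(1-o(1))\log d/\log\Lambda$ to retain a positive fraction of the signal pairs. For example, let $s=\lfloor d/\log d\rfloor$ and $n=\lceil3\log\log d/\log\Lambda\rceil$. By \eqref{nstar}, StraP achieves perfect classification. Yet every list of at most $d^{1.99}$ pairs misses almost all of the signal.

\section{Discussion}

Our results support the emphasis that Roy et al.\ (2024) place on marginal and paired features. In the hidden block model under A1, nothing beyond pairs affects the limiting risk at a fixed sample size. They also show that numerous paired features can be used long before they can be found.

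The exact results assume a common marginal law and a positive fraction of independent noise. The noise is essential to our proof of Theorem~\ref{thmlimit}, and we do not treat the case $\alpha b=1$. StraP attains the optimal base $\Lambda$, but we do not claim that it attains $\Delta_n^*$ for each $n$. Its guarantees are asymptotic, and we have not studied its numerical performance.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Adamczak, R. (2015). A note on the Hanson--Wright inequality for random vectors with dependencies. {\it Electron. Commun. Probab.} 20. arXiv:1409.8457.
\item Bai, Z. and Hsing, T. (2005). The broken sample problem. {\it Probab. Theory Related Fields} 131, 528--552.
\item Balle, B., Bell, J., Gasc\'on, A. and Nissim, K. (2019). The privacy blanket of the shuffle model. {\it CRYPTO 2019}.
\item Chan, Y.-B. and Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. {\it Biometrika} 96, 469--478.
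\item Cover, T. M. and Thomas, J. A. (2006). {\it Elements of Information Theory}, 2nd ed. Wiley.
\item Donoho, D. and Jin, J. (2008). Higher criticism thresholding: optimal feature selection when useful features are rare and weak. {\it Proc. Natl. Acad. Sci.} 105, 14790--14795.
\item Gong, S., Wu, Y. and Xu, J. (2026). The broken-sample problem revisited II: detecting hidden linear dependencies. arXiv:2611.29186.
\item Gretton, A., Bousquet, O., Smola, A. and Sch\"olkopf, B. (2005). Measuring statistical dependence with Hilbert--Schmidt norms. {\it Algorithmic Learning Theory}, 63--77.
\item Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. {\it J. R. Stat. Soc. B} 67, 427--444.
\item Helmbold, D. P. and Long, P. M. (2012). On the necessity of irrelevant variables. {\it J. Mach. Learn. Res.} 13. arXiv:1203.2557.
\item Ingster, Y. I., Pouet, C. and Tsybakov, A. B. (2009). Sparse classification boundaries. arXiv:0903.4807.
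\item Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619.
\item Ledoux, M. (2001). {\it The Concentration of Measure Phenomenon}. American Mathematical Society.
\item Maurey, B. (1991). Some deviation inequalities. {\it Geom. Funct. Anal.} 1, 188--197.
\item Roy, S., Sarkar, S., Dutta, S. and Ghosh, A. K. (2022). On generalizations of some distance based classifiers for HDLSS data. {\it J. Mach. Learn. Res.} 23. arXiv:1902.03295.
\item Roy, S., Sarkar, S., Dutta, S. and Ghosh, A. K. (2024). On exact feature screening in ultrahigh-dimensional binary classification. {\it J. Comput. Graph. Statist.} 33. arXiv:2205.03831.
\item Shvets, A. (2026). Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029.
\item Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. {\it Publ. Math. IH\'ES} 81, 73--205.
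\end{list}}

\appendix
\section{Proofs and Mathematical Details}\label{proofs}

Positive constants $c,C$ do not depend on $n$ or $d$, and may change from line to line.

Let $u$ be a density with respect to $\nu^b$ whose one-dimensional marginal laws equal $\nu$. Write $P_u$ for the law of $d$ columns in uniformly random order, consisting of $s$ independent blocks with density $u$ and $t\ge1$ independent columns with law $\nu$. Then
\begin{equation}\label{minimax}
\Delta^*_{n,d}=\tfrac12\{1-\TV(P_{u_1},P_{u_2})\}.
\end{equation}
Indeed, the right side is the Bayes risk for uniformly random positions. The Bayes rule is invariant under permutations of the features, so it has constant risk and is minimax.

The following inequality is our main tool for lower bounds. Using independent noise to mask a change in a shuffled sample is an idea from the privacy literature (Balle et al., 2019). The Hoeffding decomposition of a shuffled likelihood ratio also appears in Shvets (2026).

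\begin{lemma}\label{swap}
For two such densities $u,u'$ and any exponents $\lambda_A\in[1,2]$,
\[
\TV(P_u,P_{u'})\le C_b\,s\sum_{|A|\ge2}t^{-|A|(1-1/\lambda_A)}\|u_A-u'_A\|_{\lambda_A},
\]
where $C_b$ depends only on $b$.
\end{lemma}

\begin{proof}
Change the blocks from $u$ to $u'$ one at a time. Two consecutive laws arise from the two laws with $s=1$ by appending the same $s-1$ independent blocks and shuffling again. This operation cannot increase total variation, so it suffices to treat $s=1$.

For a function $\phi$ of $r\le b$ columns, let $U\phi$ be its average over all ordered $r$-tuples of distinct columns among the $t+b$ columns. The density of $P_u$ with respect to $\nu^{t+b}$ is $Uu$. Let $E_a$ integrate out the $a$-th argument, and put $H_A=\prod_{a\in A}(I-E_a)$. Expanding $I=\prod_a\{E_a+(I-E_a)\}$ gives
\[
u-u'=\sum_{|A|\ge2}H_A(u_A-u'_A),
\]
because the terms with $|A|\le1$ vanish.

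Fix $A$ with $|A|=r$. The operator $UH_A$ has norm at most $2^r$ from $L^1$ to $L^1$. Next, $UH_A\phi$ is the average of the symmetrization of $H_A\phi$ over all $r$-subsets of the columns. Terms from different subsets are orthogonal, since $H_A\phi$ integrates to zero in each argument. Each term has $L^2$ norm at most $\|\phi\|_2$. So the norm from $L^2$ to $L^2$ is at most $\binom{t+b}{r}^{-1/2}\le(r!/t^r)^{1/2}$. By the Riesz--Thorin theorem,
\[
\|UH_A\phi\|_1\le\|UH_A\phi\|_\lambda\le2^r(r!/t^r)^{1-1/\lambda}\|\phi\|_\lambda\quad\text{for }1\le\lambda\le2.
\]
Take $\phi=u_A-u'_A$ and sum over $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmlimit}]
{\it Step 1: discretization.} Take nested finite partitions $\mathcal A_l$ of $\mathbb R^{2n+1}$ that generate the Borel sets, and ignore $\nu$-null cells. Let $u_k^l$ be the conditional expectation of $u_k$ given $\mathcal A_l^b$. Its one-dimensional marginal laws are $\nu$, and its $A$-marginal is the conditional expectation of $u_{k,A}$ given $\mathcal A_l^{|A|}$.

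For $|A|=r\ge2$, the density $u_{k,A}$ is a tensor product of copies of $f_A$ and $g_A$. It therefore lies in $L^{r/(r-1)}$, and $u^l_{k,A}\to u_{k,A}$ in this norm by martingale convergence. With $\lambda_A=r/(r-1)$, every power of $t$ in Lemma~\ref{swap} equals $t^{-1}$. Since $s/t$ is bounded,
\begin{equation}\label{disc}
\lim_{l\to\infty}\limsup_{d\to\infty}\TV(P_{u_k},P_{u_k^l})=0\quad\text{for }k=1,2.
\end{equation}

{\it Step 2: the limit for a fixed partition.} The density of $P_{u_k^l}$ depends only on the numbers of columns in the cells of $\mathcal A_l$. Hence $\TV(P_{u_1^l},P_{u_2^l})$ is the distance between the laws of these counts. Drop one cell, and write the count vector as $S_0+S_k$. Here $S_0$ is the multinomial count of the noise columns, and $S_k$ is an independent sum of $s$ iid bounded integer vectors. The means of $S_1$ and $S_2$ agree.

Add an independent vector $W$ that is uniform on the unit cube. This leaves the distance unchanged, as rounding down recovers the counts. By the multinomial local limit theorem and Scheff\'e's lemma, $d^{-1/2}(S_0+W-ES_0)$ converges in total variation to a nonsingular normal vector $W_0$. By the central limit theorem, $d^{-1/2}(S_k-ES_k)$ converges in law to a normal vector. The density of $W_0$ is bounded and continuous, so the density of the independent sum $W_0+d^{-1/2}(S_k-ES_k)$ converges pointwise. Another use of Scheff\'e's lemma shows that $S_0+S_k+W$, centered and scaled, converges in total variation to a centered normal law.

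Let $\mathcal H_l\subset\mathcal H$ consist of the functions that are constant on the cells of $\mathcal A_l$. The linear functionals of the centered counts are the sums $\sum_i\varphi(V_i)$ with $\varphi\in\mathcal H_l$. If $V_1,\ldots,V_b$ denote the columns of one block, the limiting variance of $d^{-1/2}\sum_i\varphi(V_i)$ is
\begin{equation}\label{cov}
(1-\alpha b)\|\varphi\|_2^2+\alpha\,\mathrm{Var}\Big(\sum_{a=1}^b\varphi(V_a)\Big)=\langle\varphi,(I+K_k)\varphi\rangle.
\end{equation}
The variance is the same under $u_k^l$ and $u_k$. Therefore $\TV(P_{u_1^l},P_{u_2^l})\to\TV(\Gamma_1^l,\Gamma_2^l)$, where $\Gamma_k^l$ is the law of the process restricted to $\mathcal H_l$.

{\it Step 3: refinement.} Under $u_k$, identity \eqref{cov} holds for all $\varphi\in\mathcal H$. It gives
\begin{equation}\label{spec}
(1-\alpha b)I\preceq I+K_k\preceq bI,
\end{equation}
so $\Gamma_k$ is well defined. As $\bigcup_l\mathcal H_l$ is dense in $\mathcal H$, each coordinate of the process is, under both laws, the almost sure limit of one sequence of coordinates indexed by $\bigcup_l\mathcal H_l$. Martingale convergence for the densities with respect to $\Gamma_1+\Gamma_2$ gives $\TV(\Gamma_1^l,\Gamma_2^l)\to\TV(\Gamma_1,\Gamma_2)$. The theorem follows from this, \eqref{minimax} and \eqref{disc}.
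\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmrate}]
(a) Let $\Sigma_k$ be the compression of $I+K_k$ to $\mathcal H_l$, and let $e_j$ be the eigenvalues of $\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}$. The Hellinger affinity of $\Gamma_1^l$ and $\Gamma_2^l$ is $\exp(-J_l)$, where
\[
J_l=\frac12\sum_j\log\frac{1+e_j}{2\sqrt{e_j}}.
\]
By \eqref{spec}, the $e_j$ lie in a compact subset of $(0,\infty)$ depending only on $\alpha$ and $b$. Consequently,
\[
J_l\asymp\sum_j(e_j-1)^2\asymp\|\Sigma_1-\Sigma_2\|_{\rm HS}^2,
\]
with constants depending only on $\alpha$ and $b$. Le Cam's inequalities give $\frac12e^{-2J_l}\le1-\TV(\Gamma_1^l,\Gamma_2^l)\le e^{-J_l}$. Letting $l\to\infty$, we obtain
\begin{equation}\label{HS}
\tfrac14\exp(-C\|K_1-K_2\|^2_{\rm HS})\le\Delta_n^*\le\tfrac12\exp(-c\|K_1-K_2\|^2_{\rm HS}).
\end{equation}

The kernels \eqref{K} integrate to zero in each argument, so their Hilbert--Schmidt norms on $\mathcal H$ are their $L^2$ norms. Let $e,e'$ range over the ordered pairs of coordinates at which $f$ and $g$ have different marginals. Then
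\[
\|K_1-K_2\|_{\rm HS}^2=\alpha^2\sum_{e,e'}\big(\langle f_e,f_{e'}\rangle\langle g_e,g_{e'}\rangle\big)^n\langle f_e-g_e,f_{e'}-g_{e'}\rangle.
\]
By Cauchy--Schwarz, $0\le\langle f_e,f_{e'}\rangle\langle g_e,g_{e'}\rangle\le\Lambda$. Proportional densities are equal, so equality with $\Lambda$ forces $f_e=f_{e'}$ and $g_e=g_{e'}$. The last factor is then positive, and at least one such term exists. Thus $\Lambda^{-n}\|K_1-K_2\|_{\rm HS}^2$ has a positive finite limit. Now \eqref{HS} proves the claim for large $n$. It also gives $0<\Delta_n^*\le1/2$ for all $n$, so the constants can be adjusted to cover the remaining values.

(b) Here $K_1=K_2$, which gives the first claim. For the second, apply Lemma~\ref{swap} with all $\lambda_A=2$. The terms with $|A|=2$ vanish. For the others, $\|u_{1,A}-u_{2,A}\|_2\le(\|f\|_2\|g\|_2)^n\|f-g\|_2$ and $st^{-|A|/2}=O(d^{-1/2})$.
\end{proof}

We next record the concentration results that we use. A random vector $\xi$ has the {\it convex concentration property} with constant $L$ if
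\[
P[|\phi(\xi)-E\phi(\xi)|\ge z]\le2e^{-z^2/L^2}
\]
for every convex 1-Lipschitz function $\phi$ and every $z>0$. This holds with $L=CR$ when $\xi$ consists of independent subvectors, each supported on a set of diameter at most $R$ (Maurey, 1991; Talagrand, 1995). It also holds for a Lipschitz image of a product of laws satisfying a logarithmic Sobolev inequality with constant $B$, with $L$ depending only on $B$ and the Lipschitz constant (Ledoux, 2001, Chapter 5). Adamczak (2015) proved that a mean-zero vector with this property satisfies, for every square matrix $A$ and an absolute constant $c$,
\begin{equation}\label{HW}
P\big[|\xi^\top A\xi-E\xi^\top A\xi|\ge z\big]\le2\exp\Big(-c\min\Big\{\frac{z^2}{L^4\|A\|_{\rm HS}^2},\frac{z}{L^2\|A\|_{\rm op}}\Big\}\Big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{risk}]
Write $\kappa(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for a map $\Phi$ into the unit sphere of a Hilbert space. Let $m_F=E[\Phi(X_{1i})\otimes\Phi(X_{1j})]$ and $C_F=m_F-E\Phi(X_{1i})\otimes E\Phi(X_{1j})$, and define $m_G,C_G$ similarly. Then $\En_{ij}=\|m_F-m_G\|^2$. The second factor in \eqref{vote} has mean $\En_{ij}/2$ when $\bZ\sim\bF$, and $-\En_{ij}/2$ when $\bZ\sim\bG$. Since
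\[
x_i=\langle\Phi(X'_{1i})-\Phi(X'_{2i}),\Phi(X'_{3i})-\Phi(X'_{4i})\rangle,
\]
we have $Ex_i=0$ and $Ex_ix_j=4\|C_F\|^2$. The two factors in \eqref{vote} are independent, so
\[
\theta_{ij}=2(\|C_F\|^2+\|C_G\|^2)\,\En_{ij}\ge0.
\]
With equal marginals, $\En_{ij}=\|C_F-C_G\|^2\le2(\|C_F\|^2+\|C_G\|^2)$. This gives $\theta_{ij}\ge\En_{ij}^2$.

Now condition on the stratifying sample and suppose that $\bZ\sim\bF$. Expanding \eqref{vote} writes $T_\tau$ as a combination of eight quadratic forms $\xi^\top A_\tau\xi$, with coefficients $\pm1$ or $\pm1/2$. Here $A_\tau$ is the adjacency matrix of $\tau$, and $\xi_i$ is $x_i$ or $y_i$ multiplied by one of
\[
\kappa(Z_i,X'_{5i}),\quad\kappa(Z_i,Y'_{5i}),\quad\kappa(X'_{5i},X'_{6i}),\quad\kappa(Y'_{5i},Y'_{6i}).
\]
Each $\xi$ has mean zero, satisfies $|\xi_i|\le2$, and is independent of the stratifying sample. Under A2.1, it has independent subvectors with supports of diameter at most $4\sqrt B$. Also, $\xi_i$ is a fixed function, with bounded gradient, of the $i$-th coordinates of thirteen independent observations. So $\xi$ is a Lipschitz function of these observations, with an absolute constant, which covers A2.2. In both cases \eqref{HW} applies and yields
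\[
P[\varrho_\tau(T_\tau-\sigma_\tau)\ge v]\le16e^{-cv}\quad\text{for all }v>0.
\]

Let $\varrho^*=\max_\tau\varrho_\tau(\sigma_\tau)$, which we may assume is positive. Except with probability $16Me^{-c\varrho^*/4}$, every stratum satisfies $\varrho_\tau(T_\tau-\sigma_\tau)<\varrho^*/4$. Work on this event. For a stratum attaining $\varrho^*$, we have $\varrho_\tau(\sigma_\tau/2)\ge\varrho^*/4$. Hence $T_\tau>\sigma_\tau/2$ and $\varrho_\tau(T_\tau)\ge\varrho^*/4$. For any stratum with $T_\tau\le0$, the inequality $\sigma_\tau\ge0$ gives $|T_\tau|\le|T_\tau-\sigma_\tau|$, and so $\varrho_\tau(T_\tau)<\varrho^*/4$. Therefore $T_{\widehat\tau}>0$. The case $\bZ\sim\bG$ follows by reversing signs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmopt}]
StraP is invariant under permutations of the features, so its risk is at least $\Delta^*_{n,d}$. Theorems~\ref{thmlimit} and~\ref{thmrate} give $\overline\Delta_n\ge\exp(-C\Lambda^n)$.

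For the upper bound, fix $n\ge7$, so that $m=n-6$ for large $d$. Choose $(a,a')$ attaining $\Lambda$. By Lemma~\ref{risk}, this pair has the same mean vote $\theta_0>0$ in every block, and $\theta_0$ does not depend on $n$. Let $\bar f,\bar g$ be the conditional expectations of $f_{aa'},g_{aa'}$ given $\mathcal I_m^2$. By martingale convergence, $\Lambda_m:=\|\bar f\|_2^2\|\bar g\|_2^2\to\Lambda$ as $m\to\infty$.

Let $\pi$ be the law of the pattern of one feature. The two patterns of the chosen pair have joint density $L=\bar f^{\otimes m}\otimes\bar g^{\otimes m}$ with respect to $\pi^2$. This density depends only on the two tables. Write $L_\tau$ for its value at the tables of $\tau$, and $p_\tau$ for their $\pi^2$-probability. Since $\sum_\tau p_\tau L_\tau^2=\Lambda_m^m$, we can fix $\tau$ with
\[
p_\tau L_\tau^2\ge\Lambda_m^m/M.
\]
As $d\to\infty$, the empirical distribution of the patterns converges in probability to $\pi$. The fraction of blocks whose pair $(a,a')$ lies in $\tau$ converges in probability to $p_\tau L_\tau$. All $\theta_{ij}$ are nonnegative, and hence
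\[
N_\tau/d^2=p_\tau+o_P(1),\qquad\sigma_\tau/d\ge\theta_0\alpha p_\tau L_\tau-o_P(1).
\]

The kernel $L$ is nonnegative and integrates to one in each argument. By Schur's test, its operator norm on $L^2(\pi)$ is at most one. The indicator of the tables of $\tau$ is at most $L/L_\tau$, so its operator norm is at most $1/L_\tau$. Restoring the diagonal of $A_\tau$ can only increase its norm. Thus $D_\tau/d$ is at most the norm of this indicator kernel under the empirical distribution of the patterns. There are finitely many patterns, so
\[
D_\tau/d\le1/L_\tau+o_P(1).
\]
Both $\sigma_\tau^2/N_\tau$ and $\sigma_\tau/D_\tau$ are therefore at least $cp_\tau L_\tau^2-o_P(1)$. Lemma~\ref{risk} gives
\[
\overline\Delta_n\le16M\exp(-c\Lambda_m^m/M).
\]
This is $\exp(-\Lambda^{n+o(n)})$, because $\Lambda_m\to\Lambda>1$ and $\log M=o(n)$.
\end{proof}

The two consistency proofs use the following consequence of Lemma~\ref{risk}.

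\begin{lemma}\label{pool}
Suppose that {\rm A2} holds and $n,d\to\infty$. Fix $\theta_0,c_0>0$. Suppose that, with probability tending to one, some union of strata contains at least $N^+$ pairs with $\theta_{ij}\ge\theta_0$ and at most $N^-$ pairs with $\theta_{ij}<\theta_0$, where
\[
\min\{N^+,(N^+)^2/N^-\}\ge e^{c_0\sqrt m}.
\]
Then $\Delta(\dS)\to0$.
\end{lemma}

\begin{proof}
Let the union contain $N\ge N^+$ pairs of the first kind. Summing over its strata gives $\sum\sigma_\tau\ge\theta_0N$ and $\sum\sqrt{N_\tau}\le\sqrt{M(N+N^-)}$. So one of them satisfies
\[
\frac{\sigma_\tau^2}{N_\tau}\ge\frac{\theta_0^2N^2}{M(N+N^-)}\ge\frac{\theta_0^2e^{c_0\sqrt m}}{2M}.
\]
By \eqref{M} and $D_\tau\le\sqrt{N_\tau}$, we get $\varrho_\tau(\sigma_\tau)\ge e^{c_0\sqrt m/3}$ for large $m$. Now apply Lemma~\ref{risk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmfree}]
Round each value in the stratifying sample to a fixed point of its interval in $\mathcal I_m$. For a pair $(i,j)$, average $\Phi\otimes\Phi$ over the rounded observations of each class. Let $R_{ij}$ be the norm of the difference of the two averages. It depends only on the stratum of $(i,j)$.

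We have $\|\Phi(x)-\Phi(y)\|\le\min\{|x-y|,2\}$. By tightness, rounding therefore changes $m_F$ and $m_G$ by $o(1)$, uniformly over pairs. By the bounded differences inequality, an average of $m$ iid unit vectors is farther than $m^{-1/2}+z$ from its mean with probability at most $e^{-mz^2/2}$. Thus, for some $c_1>0$ depending only on $\eta$, all large $m$ and all pairs,
\[
P\big[|R_{ij}-\sqrt{\En_{ij}}|>\sqrt\eta/4\big]\le e^{-c_1m}.
\]

Consider the union of the strata with $R_{ij}\ge3\sqrt\eta/4$. A pair with $\En_{ij}\ge\eta$ is excluded with probability at most $e^{-c_1m}$. A pair with $\theta_{ij}<\eta^2/16$ has $\En_{ij}<\eta/4$, so it is included with probability at most $e^{-c_1m}$. There are at least $2s$ ordered pairs with $\En_{ij}\ge\eta$. By Markov's inequality, the counts in Lemma~\ref{pool} hold with
\[
\theta_0=\eta^2/16,\qquad N^+=s,\qquad N^-=d^2e^{-c_1m/2}.
\]
Take $C_\eta=16/c_1$. Eventually $m\ge(8/c_1)\log(d/s)$, and then $(N^+)^2/N^-\ge e^{c_1m/4}$. Also, $N^+\ge d^\epsilon$ and $\sqrt m\le1+\log d$. Lemma~\ref{pool} completes the proof.
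\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmsparse}]
Put $h(\lambda)=2(\lambda-1)\log d-\lambda\log s$ and $\lambda_0=1+\epsilon/4$. The function $\psi$ is continuous and nondecreasing on $[1,2]$. It vanishes at $1$ and is positive on $(1,2]$, since $f$ or $g$ is nonconstant. Moreover,
\begin{equation}\label{hneg}
h(\lambda)\le-(\epsilon/2)\log d\quad\text{for }1\le\lambda\le\lambda_0.
\end{equation}
So the maximum defining $n^*$ is attained in $[\lambda_0,2]$, and $n^*=O(\log d)$. Taking $\lambda=2$ shows that $n^*\to\infty$.

(a) Let $\lambda$ be a maximizer. We have $\|u_1-u_2\|_\lambda^\lambda=e^{n\psi(\lambda)}\|f-g\|_\lambda^\lambda$ and $t\sim d$. Lemma~\ref{swap} gives
\[
\TV(P_{u_1},P_{u_2})^\lambda\le Ce^{n\psi(\lambda)-h(\lambda)}\le Ce^{-\zeta n^*\psi(\lambda_0)}\to0.
\]
The claim follows from \eqref{minimax}.

(b) Along subsequences with $m/\log d\to\infty$, Theorem~\ref{thmfree} applies. We may therefore assume that $m=O(\log d)$. Eventually $m\ge(1+\zeta/2)n^*$. There is then a constant $c_1>0$ such that
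\[
\psi(\lambda)-h(\lambda)/m\ge3c_1\quad\text{for all }\lambda\in[1,2].
\]
For $\lambda\le\lambda_0$, this follows from \eqref{hneg}. For $\lambda\ge\lambda_0$, it follows from $h(\lambda)\le n^*\psi(\lambda)$.

Replace $f,g$ by their conditional expectations given $\mathcal I_{m_0}^2$, and let $\bar\psi$ be the resulting version of $\psi$. As $m_0\to\infty$, these functions increase to $\psi$, and the convergence is uniform on $[1,2]$ by Dini's theorem. Fix $m_0$ with $\bar\psi\ge\psi-c_1$.

Let $p_f,p_g,p_0$ be the distributions on the cells of $\mathcal I_{m_0}^2$ induced by the densities $f,g,1$. Consider the compact convex set of pairs of distributions $Q=(Q_1,Q_2)$ with $Q_1\ll p_f$ and $Q_2\ll p_g$. On this set, define
\begin{align*}
I_1(Q)&=\mathrm{KL}(Q_1\|p_f)+\mathrm{KL}(Q_2\|p_g),\\
I_0(Q)&=\mathrm{KL}(Q_1\|p_0)+\mathrm{KL}(Q_2\|p_0),\\
\Psi(Q,\lambda)&=\lambda\{I_0(Q)-I_1(Q)\}-I_0(Q)-h(\lambda)/m.
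\end{align*}
The difference $I_0-I_1$ is linear in $Q$. So $\Psi$ is continuous, concave in $Q$ and affine in $\lambda$. By the Gibbs variational formula, $\max_Q\Psi(Q,\lambda)=\bar\psi(\lambda)-h(\lambda)/m\ge2c_1$. The minimax theorem provides a single $Q$ with $\Psi(Q,1)\ge2c_1$ and $\Psi(Q,2)\ge2c_1$.

Approximate $Q$ within the same set by a pair of distributions whose entries are multiples of $1/m$. By uniform continuity, this changes $I_0$ and $I_1$ by $o(1)$. For the new $Q$, the two inequalities become
\begin{equation}\label{types}
se^{-mI_1(Q)}\ge e^{(2c_1-o(1))m},\qquad
\frac{s^2e^{-2mI_1(Q)}}{d^2e^{-mI_0(Q)}}\ge e^{(2c_1-o(1))m}.
\end{equation}

For $m\ge m_0$, the ordered pairs whose tables on $\mathcal I_{m_0}^2$ equal $mQ$ form a union of strata. By the method of types (Cover and Thomas, 2006, Chapter 11), each block belongs to this union with probability at least $e^{-mI_1(Q)-O(\log m)}$, independently of the other blocks. Two features that do not form a block are independent in both classes. Such a pair belongs to the union with probability at most $e^{-mI_0(Q)}$.

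Let $\theta_0>0$ be the mean vote of a block. The expected number of blocks in the union diverges by \eqref{types}. Chebyshev's and Markov's inequalities show that the counts in Lemma~\ref{pool} hold with
\[
N^+=se^{-mI_1(Q)-c_1m/4},\qquad N^-=d^2e^{-mI_0(Q)+c_1m/4}.
\]
By \eqref{types}, both $N^+$ and $(N^+)^2/N^-$ eventually exceed $e^{c_1m}$. Hence $\Delta(\dS)\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{screen}]
By symmetry, the expected fraction is the probability that the first block is listed. Condition on the positions of the other blocks. The first block then occupies an ordered pair $e$, chosen uniformly from $(t+2)(t+1)$ possibilities. Let $P_e$ be the corresponding law of the training data, and $P_0$ the law with that block replaced by noise. The likelihood ratio $dP_e/dP_0$ has second moment $\Lambda^n$ under $P_0$. By Cauchy--Schwarz,
\[
P_e[e\text{ is listed}]\le\big(\Lambda^nP_0[e\text{ is listed}]\big)^{1/2}.
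\]
Since $\sum_eP_0[e\text{ is listed}]\le2\ell$, averaging over $e$ and applying Jensen's inequality gives the result.
\end{proof}

\end{document}
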